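# On the Communication Networks That Stabilize Linearized O-NAPC Droop-Free Control for All Electrical Networks and Capacities

Claude

*Autonomous unpublished manuscript*

*Abstract*—Droop-free control with ordinary normalized active power consensus (O-NAPC) is intended to share load among distributed energy resources (DERs) over a sparse communication network. This paper asks which communication networks are *universal*, meaning that they stabilize the linearized, filter-free O-NAPC model for every connected electrical network and all positive DER capacities, with no bound on the capacity ratios. For connected symmetric communication networks with arbitrary nonnegative weights, one discrepancy index $\mu$ decides universality up to an absolute constant. The condition $\mu<1/\sqrt2$ is sufficient, and $\mu\le\mu_0$ is necessary, where $\mu_0$ is a large constant independent of the number $N$ of DERs. Hence every universal network has at least $cN^2$ links, for an absolute $c>0$, however its weights are tuned. For unit weights, the asymptotically exact degree threshold is found. A network is universal if each DER is unlinked to at most $\sqrt{2N}-4$ others, and for large $N$ this number cannot be raised to $(1+\varepsilon)\sqrt{2N}$.

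## I. INTRODUCTION

An islanded microgrid must divide its load among DERs whose available capacities change with weather, state of charge, and user behavior. Its feeders may also be reconfigured. The communication network, in contrast, is usually installed once. It is therefore desirable to choose this network so that stability survives later changes in the lines and the capacities.

Droop-free control [1] sets each local frequency from the differences between the loading of a DER and the loadings of its communication neighbors. Liu *et al.* [2] studied two normalized versions. Let $B$ be the susceptance matrix, $L$ the communication Laplacian, and $D$ the diagonal matrix of reciprocal capacities. Up to a positive gain, the ordinary scheme (O-NAPC) has system matrix $-BLD$, and the amplifier-equipped scheme (A-NAPC) has system matrix $-BDLD$. Reference [2] proved that A-NAPC is stable on all connected networks, stated the same for O-NAPC, and examined numerically how communication sparseness affects the stability margin.

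The statement for O-NAPC does not hold in general. In work on DC microgrids, Tucci *et al.* [3] studied the product $LDB$, which has the same eigenvalues as $BLD$. They proved stability when $D=I$ or $LDB=BDL$, and gave an unstable example [3, Remark 4 and Appendix C]. Their first condition fixes the capacities, and their second ties the communication weights to the lines.

These results leave open whether a well-chosen communication network alone can provide the guarantee, and whether such a network can be sparse. This question does not appear to have been studied. The contributions below answer it for the model of Section II.

(i) Universality is characterized, up to an absolute constant, by an explicit matrix norm of the communication network (***Propositions* 1** and **2**).

(ii) Every universal network is shown to contain a fixed positive fraction of all possible links (***Corollary* 1**). For A-NAPC any spanning tree suffices [2], so the amplifier reduces the required number of links from order $N^2$ to $N-1$.

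(iii) For unit weights, the minimum degree that guarantees universality is shown to be $N-(1+o(1))\sqrt{2N}$ (***Propositions* 3** and **4**).

The stability proofs rest on a resolvent inequality for Laplacians. Weighted $\ell^p$ resolvent estimates are classical [4]. The inequality used here has unweighted norms and constants that do not depend on the network. Its proof tests an equilibrium equation against an expansive motion of a planar point set, a device from the theory of linkages and cable webs [5], [6]. The necessity proof uses Pietsch factorization [7] and the paving theorem of Marcus, Spielman, and Srivastava [8].

Section II gives the model and defines the index. Section III proves the results, with one selection argument deferred to the Appendix. Section IV treats specific networks, and Section V concludes.

## II. FORMULATION OF UNIVERSAL COMMUNICATION NETWORKS

The model of [2] is used under the following assumptions.

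*Assumption 1*: Active power flow is linearized and decoupled from reactive power. Filters and delays are omitted, and each of the $N\ge2$ nodes has a controllable DER.

*Assumption 2*: $B$ and $L$ are Laplacians of connected undirected graphs with positive edge weights, and $D$ is a positive diagonal matrix. No other restriction is placed on the susceptances or the capacities.

Throughout, $i=\sqrt{-1}$, $e_j$ is the $j$-th coordinate vector, $\mathbf 1$ is the all-ones vector, and $L^+$ is the pseudoinverse of $L$. Vectors are complex unless stated otherwise.

### A. The O-NAPC Model

For constant uncontrollable injections, and with the control gain absorbed into the time scale, the normalized outputs $y$ satisfy

$$\dot y=-DBLy. \tag{1}$$

The *poles* are the eigenvalues of $-DBL$. Zero is always a simple pole. Indeed, $BLy=0$ forces $Ly$ to be both constant and orthogonal to $\mathbf 1$, so $y$ is constant. Moreover, $DBLy=\mathbf 1$ has no solution, because $\mathbf 1^TD^{-1}\mathbf 1>0$.

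The system is *stable* if the other $N-1$ poles have negative real parts. The network $L$ is *universal* if (1) is stable for all $B$ and $D$ satisfying Assumption 2.

For $D=I$ the system is stable, since $BL$ has the eigenvalues of $B^{1/2}LB^{1/2}$. The nonzero poles move continuously along the segment from $I$ to any other $D$. Thus, if $L$ is not universal, some $B$ and $D$ give a pole $i\omega$ with $\omega>0$:

$$BLy+i\omega D^{-1}y=0,\qquad y\ne0. \tag{2}$$

### B. The Discrepancy Index

Write $L=\operatorname{diag}(d)-W$, where $W$ contains the link weights and $d=W\mathbf 1$. Define

$$Q=W\operatorname{diag}(d)^{-1},\qquad \Pi=I-\tfrac1N\mathbf 1\mathbf 1^T,\qquad \mu(L)=\|\Pi Q\|_{\infty\to2}, \tag{3}$$

where $\|A\|_{\infty\to2}=\max\{\|Ax\|_2:\|x\|_\infty\le1\}$.

Each column of $Q$ is a probability vector. If node $k$ divides an amount $x_k$ among its neighbors in proportion to the link weights, then $Qx$ lists the amounts received. The index $\mu$ measures how far these amounts can be from equal.

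Averaging over random sign vectors gives the following bound on the Frobenius norm:

$$\|A\|_F\le\|A\|_{\infty\to2}. \tag{4}$$

## III. THEORETICAL ANALYSIS OF UNIVERSALITY AND COMMUNICATION DENSITY

This section first develops three tests for poles. It then applies them to weighted networks and to unit-weight networks.

### A. Tests for Poles

***Lemma* 1** is used to exclude imaginary poles. ***Lemma* 2** produces unstable poles from a configuration of points in the complex plane. ***Lemma* 3** decides exactly when a positive real pole is possible.

***Lemma* 1**: Let $C$ be positive diagonal, let $Bz+iCx=0$, and put $\eta=x-z$. Then

$$\|z\|_\infty\le\|\eta\|_2,\qquad \|x\|_\infty\le\sqrt2\,\|\eta\|_2, \tag{5}$$

$$\|z\|_\infty^2\le\|\eta\|_\infty^2+\sum_jt_j^2, \tag{6}$$

where $t_j=\max\{0,\operatorname{Im}(\bar x_j\eta_j)\}/|x_j|$, and $t_j=0$ if $x_j=0$.

*Proof*: Fix $0\le\rho<\|z\|_\infty$, and call node $j$ *outer* if $|z_j|>\rho$. For an outer node, write

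$$z_j=u_j(\rho-i\ell_j),\qquad |u_j|=1,\qquad \ell_j=(|z_j|^2-\rho^2)^{1/2}.$$

Set $\phi_j=\ell_ju_j$ at outer nodes and $\phi_j=0$ elsewhere. Direct expansion gives

$$\operatorname{Re}\big[\overline{(\phi_j-\phi_k)}(z_j-z_k)\big]=
\begin{cases}
\rho(\ell_j+\ell_k)(1-\operatorname{Re}\bar u_ju_k),& j,k\text{ outer},\\
\ell_j(\rho-\operatorname{Re}\bar u_jz_k),&\text{only }j\text{ outer},\\
0,&\text{neither outer}.
\end{cases}$$

All three values are nonnegative. Summing them over the lines, weighted by the susceptances, yields

$$0\le\operatorname{Re}(\phi^*Bz)=\sum_{j\text{ outer}}C_{jj}\ell_j\operatorname{Im}(\bar u_jx_j).$$

Hence some outer node $j$ satisfies

$$\operatorname{Im}(\bar u_jx_j)\ge0,\quad\text{that is,}\quad \operatorname{Im}(\bar u_j\eta_j)\ge\ell_j. \tag{7}$$

(*a*) By (7), $\ell_j\le|\eta_j|$, so $\rho^2\in[\,|z_j|^2-|\eta_j|^2,\ |z_j|^2)$. As $\rho$ was arbitrary, these intervals cover $[0,\|z\|_\infty^2)$. Comparing lengths proves the first inequality in (5).

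(*b*) Let $R=(B+iC)^{-1}iC$, so that $z=-R\eta$ and $x=(I-R)\eta$. Part (*a*) holds for every $\eta$, so each row of $R$ has Euclidean norm at most 1. With $\hat B=C^{-1/2}BC^{-1/2}$, we have $\operatorname{Re}R_{jj}=[(I+\hat B^2)^{-1}]_{jj}>0$. The squared norm of row $j$ of $I-R$ is therefore at most $2-2\operatorname{Re}R_{jj}\le2$. This proves the second inequality.

(*c*) Suppose also that $\rho>\|\eta\|_\infty$. At the node in (7), $\bar u_jx_j=a+ib$ with $a>0$ and $b\ge0$. Since $\rho>\ell_j$,

$$\operatorname{Im}(\bar x_j\eta_j)=\operatorname{Im}(\bar z_jx_j)=\rho b+\ell_ja\ge\ell_j|x_j|.$$

Thus $\ell_j\le t_j$. The intervals $[\,|z_j|^2-t_j^2,\ |z_j|^2)$ cover $(\|\eta\|_\infty^2,\|z\|_\infty^2)$, which proves (6). **Q.E.D.**

***Lemma* 2**: Let $\operatorname{Re}s>0$ and $y\ne0$, and let $z-Ly$ be a constant vector. Suppose that the nodes can be numbered so that, for every $j$,

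$$sy_j=\sum_{k<j}q_{jk}(z_k-z_j)\quad\text{with all }q_{jk}\ge0. \tag{8}$$

Then some $B$ and $D$ give a pole with positive real part, so $L$ is not universal.

*Proof*: For $t>0$, give node $j$ the capacity $t^j$. For $k<j$, give line $\{j,k\}$ the susceptance $t^j(q_{jk}+t)$. As $t\to0$, $DB$ tends to the matrix $A$ defined by $(Av)_j=\sum_{k<j}q_{jk}(v_j-v_k)$. By (8), $-ALy=-Az=sy$. Continuity of eigenvalues gives a pole near $s$ for small $t$. **Q.E.D.**

Condition (8) holds automatically at node $j$ if $y_j=0$, or if $z_j$ lies in the interior of the convex hull of the earlier points. If $sy_j$ is a strictly positive combination of two differences that are linearly independent over $\mathbb R$, the condition survives small perturbations. This allows a configuration to be built at $s=i$ and then moved into the right half-plane.

***Lemma* 3**: No choice of $B$ and $D$ gives a positive real pole if and only if, for all distinct nodes $j$ and $o$, the vector $g=L^+(e_j-e_o)$ satisfies

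$$\sum_{k\ne j,o}|g_k|\le g_j-g_o. \tag{9}$$

*Proof*: Suppose (9) fails. Choose a real $z$ with $z_j=1$, $z_o=-1$, $|z_k|<1$ elsewhere, and $g^Tz<0$. Add a constant to $L^+z$ to obtain a vector $y$ with no zero entry and with $y_j<0<y_o$.

Using unit susceptances, join $j$ to $o$. Join every other node $k$ to $j$ if $y_k>0$, and to $o$ if $y_k<0$. Then $(Bz)_k$ and $y_k$ have opposite signs at every node. The choice $D_{kk}=-y_k/(Bz)_k$ gives the pole $1$.

Conversely, suppose $sy=-DBz$ with $s>0$, real $y\neq0$, and $z=Ly$. Then $z$ is not constant. By connectivity, some maximizer $j$ of $z$ has $(Bz)_j>0$, and some minimizer $o$ has $(Bz)_o<0$. Hence $g^Tz=y_j-y_o<0$. Shifting and scaling $z$ so that $z_j=1$ and $z_o=-1$ shows that (9) fails. **Q.E.D.**

### B. Characterization of Universal Networks

● *Sufficiency of a Small Index*

***Proposition* 1**: If $\mu(L)<1/\sqrt2$, then $L$ is universal.

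*Proof*: Otherwise (2) has a solution. Put $x=\operatorname{diag}(d)y$, $\eta=\Pi Qx$, and $z=x-\eta$. Since $Ly=x-Qx$, the vector $z-Ly$ is constant. Thus $Bz+iCx=0$ with $C=\omega D^{-1}\operatorname{diag}(d)^{-1}$. By (5), $\|x\|_\infty\le\sqrt2\,\mu(L)\|x\|_\infty$. This forces $x=0$, a contradiction. **Q.E.D.**

● *Necessity of a Bounded Index*: Two lemmas prepare the converse. ***Lemma* 4** excludes dominant hubs by bounding the row sums of $Q$. ***Lemma* 5** bounds a discrepancy defined through $L^+$. ***Proposition* 2** transfers that bound to $Q$.

***Lemma* 4**: There is an absolute constant $r_0$ such that, for every universal $L$, all row sums of $Q$ are at most $r_0$.

*Proof*: Suppose there is a sequence of universal networks, each with a node $o$ whose row sum $r$ tends to infinity. Then $N\to\infty$ as well. Let $T$ consist of the $\lfloor N/2\rfloor$ nodes $k\ne o$ with the largest $Q_{ok}$, and let $U$ be its complement.

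The Schur complement $\tilde L=L_{UU}-L_{UT}L_{TT}^{-1}L_{TU}$ is the Laplacian of a connected graph on $U$ [9]. Define $\tilde d$ and $\tilde Q$ from it as in (3), and put $\beta=-L_{UT}L_{TT}^{-1}\mathbf 1$. The Neumann series gives $L_{TT}^{-1}\ge\operatorname{diag}(d_T)^{-1}$ entrywise. Hence $\beta\ge0$ and $\beta_o\ge r/2$. The zero column sums of $L$ give $\mathbf 1^T\beta=|T|$.

For $x\in\mathbb C^U$, set $y_U=\operatorname{diag}(\tilde d)^{-1}x$ and $y_T=L_{TT}^{-1}(\mathbf 1-L_{TU}y_U)$. Then $z=Ly$ satisfies

$$z_T=\mathbf 1,\qquad z_U=x-\tilde Qx-\beta. \tag{10}$$

For seven distinct nodes $j_0,\dots,j_6$ drawn uniformly from $U\setminus\{o\}$, the expectation of $\sum_a\beta_{j_a}+N\sum_{a,b}\tilde Q_{j_aj_b}$ is $O(1)$. Fix a choice for which this sum is $O(1)$.

Let $\zeta_0=0$ and $\zeta_a=-(2+2i)^{-a}$ for $1\le a\le6$. Set $x_{j_a}=\sqrt r\,\zeta_a$, and $x=0$ elsewhere on $U$. By (10), $z_{j_a}/\sqrt r\to\zeta_a$. Also $z_o=-\beta_o+O(\sqrt r)$, so the unit vector from $z_{j_1}$ to $z_o$ tends to $-1$. Now

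$$i\zeta_1=(\zeta_0-\zeta_1)+\tfrac12(-1),\qquad i\zeta_a=\tfrac12(\zeta_{a-1}-\zeta_a)+\tfrac12(\zeta_0-\zeta_a)\quad(2\le a\le6).$$

Each right side is a strictly positive combination of two independent vectors. Moreover, $0$ is interior to the convex hull of $\zeta_1,\dots,\zeta_6$, and $z_T/\sqrt r\to0$.

List first the nodes of $U$ with $x=0$, then $j_1,\dots,j_6$, and then $T$. For large $r$, condition (8) holds for all $s$ near $i$. ***Lemma* 2** gives a contradiction. **Q.E.D.**

Now let $L$ be universal. Choose a node $o$ minimizing $L^+_{oo}$, and let $V$ be the set of the other nodes. For $j\in V$, let $g^{(j)}=L^+(e_j-e_o)$ and $a_j=g^{(j)}_j$. The choice of $o$ gives

$$0<g^{(j)}_j-g^{(j)}_o\le2a_j.$$

Define $F\in\mathbb R^{V\times V}$ by $F_{jj}=0$ and $F_{jk}=g^{(j)}_k/a_j$ for $k\ne j$. By ***Lemma* 3**, each row of $F$ has absolute sum at most 2.

For every $z$ with $z_o=0$, there is a unique $y$ such that $y_o=0$ and $z-Ly$ is constant. Identifying $z$ with its restriction to $V$, this vector is

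$$y_j=a_j\big(z_j+(Fz)_j\big),\qquad j\in V. \tag{11}$$

Let $f^T$ be the average of the rows of $F$, and put $E=F-\mathbf 1f^T$. Note that $\|f\|_1\le2$.

***Lemma* 5**: There is an absolute constant $\Lambda_0$ such that $\|E\|_{\infty\to2}\le\Lambda_0$ for every universal $L$.

*Proof*: Take $\Lambda_0$ from ***Lemma* 6** in the Appendix, and suppose $\|E\|_{\infty\to2}>\Lambda_0$. That lemma supplies a real vector $\sigma\in[-1,1]^V$, a number $\nu\in[-2,2]$, and disjoint pairs $\{j_l,k_l\}$, $1\le l\le q$, with union $S$. With $v=F\sigma$ and $\gamma_l=v_{j_l}-v_{k_l}$, they satisfy

$$v_{j_l}\ge\nu\ge v_{k_l},\qquad \gamma_l>0,\qquad G:=\Big(\sum_l\gamma_l^2\Big)^{1/2}\ge10^4, \tag{12}$$

$$\|E_{SS}\|_{\infty\to2}+2\|f_S\|_1\le10^{-3}. \tag{13}$$

Here $\|v\|_\infty\le2$, so $\gamma_l\le4$ and $q\ge5$. Also $\|v_S-\nu\mathbf 1\|_2\le G$.

(*a*) *Construction of a chain.* Form a chain $X$ of nodes labeled $1,\dots,q+5$. For $l\le q$, node $l$ is one member of pair $l$, chosen in (*b*). The last five are any unused nodes of $S$. Put

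$$\tau_l=\frac{\gamma_l}{(1+\gamma_1^2+\dots+\gamma_{l-1}^2)^{1/2}}\quad(l\le q),\qquad \tau_l=\sqrt3\quad(l>q).$$

Let $\lambda_l=1/(1+s\tau_l)$, with $s=i$ for now. Define the lower triangular matrix $R$ by

$$R_{lk}=(1-\lambda_k)\lambda_{k+1}\cdots\lambda_l,\qquad k\le l.$$

Since $|\lambda_l|^2+|1-\lambda_l|^2=1$, each row of $R$ has Euclidean norm at most 1. The sum of row $l$ is $1-\lambda_1\cdots\lambda_l$, which has modulus at most 2. With $w=-Rv_X$, these two facts and (13) give

$$\|w\|_\infty\le G+4,\qquad \|RF_{XX}\|_{\infty\to\infty}\le10^{-3}. \tag{14}$$

(*b*) *The points $w_l$ surround a large disc.* Telescoping gives $|R_{ql}|=\gamma_l/\sqrt{1+G^2}$ for $l\le q$. Switching the member chosen from pair $l$ changes $w_q$ by $\pm R_{ql}\gamma_l$. The moduli of these changes sum to $G^2/\sqrt{1+G^2}$.

The absolute values of either their real parts or their imaginary parts sum to at least half of this amount. Hence two selections give values of $w_q$ at least that far apart, and one of them has $|w_q|\ge G/5$. Fix this selection.

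The last five nodes have $\lambda_l=\lambda:=\frac12e^{-i\pi/3}$. Therefore $|w_{q+a}-\lambda^aw_q|\le4$ for $0\le a\le5$. The six points $\lambda^aw_q$ have equally spaced arguments and moduli at least $G/160$. For every $\theta$ with $|\theta|=1$, it follows that

$$\max_l\operatorname{Re}(\bar\theta w_l)\ge G/200-4. \tag{15}$$

(*c*) *Correction for the coupling within the chain.* Set $z_o=0$ and $z=\sigma$ on $V\setminus X$. Determine $z_X$ from

$$z_X=-R(Fz)_X=w-RF_{XX}(z_X-\sigma_X). \tag{16}$$

By (14), this equation has a unique solution, and $\|z_X-w\|_\infty\le(G+5)/999$. Since $G\ge10^4$, (15) gives $\max_l\operatorname{Re}(\bar\theta z_l)>2$ for every unit $\theta$. The closed unit disc thus lies in the interior of the convex hull of the chain points. By continuity, this remains true when (16) is solved at some $s$ near $i$ with $\operatorname{Re}s>0$.

Equation (16) is equivalent to $z_l=\lambda_lz_{l-1}-(1-\lambda_l)(Fz)_l$, where node $0$ means $o$. By (11), this reads

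$$sy_l=(a_l/\tau_l)(z_{l-1}-z_l).$$

List $o$ first, then the chain, and then the remaining nodes, whose points lie in $[-1,1]$. Condition (8) holds, which contradicts universality. **Q.E.D.**

***Proposition* 2**: There is an absolute constant $\mu_0$ such that every universal network satisfies $\mu(L)\le\mu_0$.

*Proof*: Let $x_o=0$. Apply (11) with $y=\operatorname{diag}(d)^{-1}x$ and $z=x-Qx+(Qx)_o\mathbf 1$. Writing $b_j=1/(a_jd_j)$, we obtain

$$(Qx)_j-(Qx)_o=(1-b_j)x_j+(Fz)_j,\qquad j\in V. \tag{17}$$

First take $x=e_j$, so that $z_k=Q_{oj}-Q_{kj}$ for $k\ne j$. Since $F_{jj}=Q_{jj}=0$ and $F_{jk}=f_k+E_{jk}$, (17) gives

$$|1-b_j|\le3Q_{oj}+\sum_k|f_k|Q_{kj}+\max_k|E_{jk}|.$$

The entries of $Q$ lie in $[0,1]$, so by ***Lemma* 4** its rows have Euclidean norm at most $\sqrt{r_0}$. Together with (4) and ***Lemma* 5**, this yields $\|\mathbf 1-b\|_2\le5\sqrt{r_0}+\Lambda_0$.

Next take any $x$ with $x_o=0$ and $\|x\|_\infty\le1$. Then $\|z\|_\infty\le1+2r_0$. By (17), the vector $Qx-((Qx)_o+f^Tz)\mathbf 1$ has entries $(1-b_j)x_j+(Ez)_j$ on $V$ and $-f^Tz$ at $o$. Its Euclidean norm is an upper bound for $\|\Pi Qx\|_2$. Allowing $|x_o|\le1$ adds at most $\|Qe_o\|_2\le1$. Hence

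$$\mu(L)\le1+5\sqrt{r_0}+\Lambda_0+(\Lambda_0+2)(1+2r_0)=:\mu_0.$$

**Q.E.D.**

***Corollary* 1**: Let $n_k$ be the number of communication neighbors of node $k$ in a universal network with arbitrary weights. Then $\sum_k1/n_k\le1+\mu_0^2$, and the network has at least $N^2/(2+2\mu_0^2)$ links.

*Proof*: Column $k$ of $Q$ is a probability vector with $n_k$ nonzero entries, so $\|\Pi Qe_k\|_2^2\ge1/n_k-1/N$. Sum over $k$, and apply (4) and ***Proposition* 2**. The link count follows from $\sum_kn_k\ge N^2/\sum_kn_k^{-1}$. **Q.E.D.**

The constant $\mu_0$ produced by this proof is very large, so ***Corollary* 1** describes a scaling law and does not give a useful count for small systems. Individual networks can be tested directly with ***Lemmas* 2** and **3**.

### C. The Sharp Degree Threshold for Unit Weights

In this subsection every link has weight 1. Node $j$ *misses* node $k\ne j$ if the two are not linked. Let $M$ be the adjacency matrix of the missing links and $m$ their number. Let $\Delta_j$ be the number of nodes that $j$ misses, and put $\Delta=\max_j\Delta_j$. For any $y$, define

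$$x_j=(N-\Delta_j)y_j,\qquad \eta=-My,\qquad z=x-\eta=(L+\mathbf 1\mathbf 1^T)y. \tag{18}$$

***Proposition* 3**: A unit-weight network is universal if $\Delta(m+4N)\le N^2$. In particular, it is universal if $\Delta\le\sqrt{2N+16}-4$.

*Proof*: Otherwise take a solution of (2) with $\|y\|_\infty=1$. ***Lemma* 1** applies to the vectors in (18). The hypothesis gives $\Delta\le N/4$, so $\|z\|_\infty\ge N-2\Delta>0$. Also $\|\eta\|_\infty\le\Delta$.

Let $m_j$ count the nodes $k$ missed by $j$ for which $\operatorname{Im}(\bar y_jy_k)<0$. Then $t_j\le m_j\le\Delta$. Exchanging $j$ and $k$ reverses the sign of this imaginary part, so each missing link is counted at most once. Thus $\sum_jt_j^2\le\Delta m$, and (6) gives

$$N^2+3\Delta^2\le\Delta(m+4N).$$

This is impossible for $\Delta=0$ and contradicts the hypothesis for $\Delta>0$. The last assertion follows from $m\le N\Delta/2$. **Q.E.D.**

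***Proposition* 4**: For every $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. For all integers $N$ and $\Delta$ with

$$(1+\varepsilon)\sqrt{2N}\le\Delta\le c_\varepsilon N,$$

there is a connected unit-weight network on $N$ nodes that is not universal, in which each node misses at most $\Delta$ others and $\Delta m\le(1+\varepsilon)N^2$.

*Proof*: We may assume $\varepsilon\le1$. Fix $\alpha\in(0.9,1)$ with $\alpha^2(1+\varepsilon)>1$. Fix a finite set $\Omega$ of unit complex numbers such that every unit $\theta$ has $\operatorname{Re}(\bar\theta u)>\alpha$ for some $u\in\Omega$. Put

$$n=\lfloor(1+\varepsilon)N^2/\Delta^2\rfloor\le\frac{N}{2(1+\varepsilon)}.$$

Below, $o(1)$ refers to $c_\varepsilon\to0$, uniformly in $N$ and $\Delta$. In this limit $n\to\infty$.

(*a*) *The points.* Place nodes $0,\dots,n$ on a scaled spiral of Theodorus:

$$z_0=0,\qquad z_1=\alpha\Delta,\qquad z_j=z_{j-1}-i\alpha\Delta\theta_j,\qquad \theta_j=\frac{z_{j-1}}{|z_{j-1}|}\quad(j\ge2).$$

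Then $|z_j|=\alpha\Delta\sqrt j$. For $j\ge2$, choose $u_j\in\Omega$ with $u_j=\theta_je^{i\varphi_j}$ and $\cos\varphi_j>\alpha$.

(*b*) *The network.* For each $u\in\Omega$, let $n_u$ be the number of nodes with $u_j=u$. Create a pool of $n_u+\Delta$ new nodes with $y=-iu$. The $a$-th node with $u_j=u$ misses members $a,\dots,a+\Delta-1$ of that pool. Node 1 misses a separate pool of $\Delta$ nodes with $y=\alpha$.

This uses $2n+(|\Omega|+1)\Delta$ nodes, which is at most $N$ for small $c_\varepsilon$. Set $y=0$ at node 0 and at all unused nodes. No other link is missing. Each node misses at most $\Delta$ others, so the network is connected, and $\Delta m=n\Delta^2\le(1+\varepsilon)N^2$.

In (18) we now have $\eta_1=-\alpha\Delta$ and $\eta_j=i\Delta u_j$ for $2\le j\le n$. Define $y_j=(z_j+\eta_j)/(N-\Delta)$ for $1\le j\le n$. Then (18) reproduces the spiral points, and $y_1=0$.

(*c*) *The spiral nodes satisfy (8).* For $j\ge2$, put $\rho=\alpha\sqrt{j-1}$. After division by $\Delta\theta_j$, the numbers $z_{j-1}-z_j$, $z_0-z_j$, and $ix_j$ become

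$$i\alpha,\qquad -\rho+i\alpha,\qquad (\alpha-\cos\varphi_j)+i(\rho-\sin\varphi_j).$$

Hence $ix_j=q'(z_{j-1}-z_j)+q''(z_0-z_j)$, where

$$q''=\frac{\cos\varphi_j-\alpha}{\rho},\qquad q'=\frac{\rho-\sin\varphi_j}{\alpha}-q''.$$

Since $\rho>0.9$ and $|\sin\varphi_j|<0.44$, we have $0<q''<0.12$ and $q'>0.34$. The two differences are independent, so (8) holds at node $j$ for all $s$ near $i$.

(*d*) *The pool nodes satisfy (8).* On the spiral, $|y_j|\le(\sqrt2N+\Delta)/(N-\Delta)\le2$. Each pool node therefore has $|z_k|\le N+2\Delta=(1+o(1))N$.

Step $j$ of the spiral turns through the angle $\arcsin(1/\sqrt j)$. The last $\lceil7\sqrt n\rceil$ steps thus complete a full turn, in increments of size $o(1)$, at radius $(1-o(1))\alpha\sqrt{1+\varepsilon}\,N$. Since $\alpha\sqrt{1+\varepsilon}>1$, every pool point is interior to the convex hull of the spiral when $c_\varepsilon$ is small.

List the nodes with $y=0$, then nodes $2,\dots,n$, and then the pools. ***Lemma* 2** applies. **Q.E.D.**

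Thus the largest $\Delta$ that guarantees universality is $(1+o(1))\sqrt{2N}$.

The two propositions also apply to the sparseness metric of [2], which for unit weights is $L_{\rm sparse}=2m/(N(N-1))$. The condition $\Delta L_{\rm sparse}\le2-8\Delta/N$ implies universality. The constant 2 is asymptotically best possible whenever $(1+\varepsilon)\sqrt{2N}\le\Delta=o(N)$.

## IV. CASE STUDY

The following cases are evaluated analytically. All communication links have unit weight.

### A. Paths and Rings

Let the communication network be the path 1–2–3–4–5. Take unit-susceptance lines $\{1,3\}$, $\{2,3\}$, $\{2,4\}$, and $\{2,5\}$, with the capacities in TABLE I.

TABLE I  AN UNSTABLE FIVE-NODE RADIAL MICROGRID

| Node | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Capacity | 2/13 | 28 | 26 | 2/17 | 2/25 |
| $y$ | −13/2 | −1/2 | 1/2 | 17/2 | 25/2 |
| $Ly$ | −6 | 5 | −7 | 4 | 4 |
| $BLy$ | 1 | 14 | −13 | −1 | −1 |

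The table gives $-DBLy=y$, so $1$ is a pole. This is a counterexample to [2, Proposition 1] that can be checked by hand. The gap lies in the proof of [2, Lemma 1]: the negative eigenvalues of the normalized matrix powers constructed there may tend to zero, so they do not contradict the Perron–Frobenius limit.

For a communication ring, $g=L^+(e_1-e_N)$ has entries $g_k=(N+1-2k)/(2N)$. Inequality (9) becomes $\lfloor N^2/4\rfloor\le2(N-1)$. Hence no ring with $N\ge8$ is universal.

### B. Stars

For a communication star, $g=e_j-e_o$ when $j$ and $o$ are leaves, and $g=e_j-\mathbf 1/N$ when $o$ is the hub. Thus (9) always holds, and a positive real pole never occurs.

Oscillatory instability is nevertheless possible. For $N\ge25$, the Routh–Hurwitz test shows that $s^3+4s^2+6s+N$ has a root with $\operatorname{Re}s>0$. With $\lambda=1/(1+s)$, this root satisfies

$$1+\lambda+\lambda^2+(N-3)\lambda^3=0.$$

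Set $y=0$ at the hub and $y=(\lambda,\lambda^2,\lambda^3,\dots,\lambda^3)$ on the leaves. Then $z=Ly$ equals 1 at the hub and equals $y$ on the leaves. The identity $s\lambda^a=\lambda^{a-1}-\lambda^a$ verifies (8). Hence no star with $N\ge25$ is universal.

### C. Random Networks

Include each link independently with a fixed probability $p\in(0,1)$. With probability tending to one, all degrees are $(1+o(1))pN$, and the spectral norm of $W-\mathbb EW$ is at most $(2+o(1))\sqrt{Np(1-p)}$ [10]. Since $\Pi\,\mathbb EW=-p\Pi$,

$$\mu(L)\le\frac{\sqrt N\,\|\Pi W\|_2}{\min_jd_j}\le2\sqrt{\frac{1-p}{p}}+o(1).$$

By ***Proposition* 1**, the network is universal with probability tending to one when $p>8/9$. A fixed fraction of the links can therefore be lost at random, although about $\sqrt{2N}$ badly placed losses per node can destroy universality.

For $8/9<p<1$, adding links can also destroy universality. Use the construction of ***Proposition* 4** with $\varepsilon=1$ and $\Delta=\lfloor cN\rfloor$ for a small constant $c$, so that $n$ is bounded. Fix in advance the spiral nodes and $|\Omega|+1$ pools, each of size $\lfloor N/(|\Omega|+2)\rfloor$.

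If $c$ is small enough in terms of $p$, then with probability tending to one each of the nodes $1,\dots,n$ misses at least $\Delta$ members of its pool. Keep exactly $\Delta$ such links missing for each of these nodes, and add all other links. Each pool node then misses at most $n\le\Delta$ others, so the rest of the proof applies unchanged. The enlarged network is not universal.

## V. CONCLUSION

For the linearized, filter-free O-NAPC model with symmetric communication, the index $\mu$ determines, up to an absolute constant, whether a communication network gives stability for all electrical networks and capacities. This guarantee requires order $N^2$ links for any choice of weights. With unit weights, the minimum degree that ensures it is $N-(1+o(1))\sqrt{2N}$. A large, sparsely connected O-NAPC design must therefore rely on information about the lines or the capacities, which A-NAPC does not need for stability.

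The unstable systems built by ***Lemma* 2** have capacities spread over many orders of magnitude. The number of links required under a prescribed bound on the capacity ratio is not determined here, nor is the best value of $\mu_0$.

## APPENDIX

### A.1 Two Results from Matrix Analysis

*Pietsch factorization* [7, Theorem 2.2]: Every complex matrix $A$ can be written as $A=H\operatorname{diag}(\xi)^{1/2}$, where $\xi$ is a probability vector and $\|H\|_2\le(2/\sqrt\pi)\|A\|_{\infty\to2}$. Columns of $H$ with $\xi_k=0$ may be set to zero. Then $H$ vanishes wherever $A$ does.

*Paving* [8, Theorem 6.1]: For every $\delta>0$ there is an integer $\kappa(\delta)$ with the following property. The index set of any Hermitian matrix $A$ with zero diagonal can be partitioned into at most $\kappa(\delta)$ classes $Y$, each satisfying $\|A_{YY}\|_2\le\delta\|A\|_2$.

### A.2 Selection of Weakly Coupled Pairs

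***Lemma* 6**: There is an absolute constant $\Lambda_0$ with the following property. Let $F$ be a real $n\times n$ matrix with zero diagonal and absolute row sums at most 2. Let $f^T$ be its average row, and put $E=F-\mathbf 1f^T$. If $\Lambda=\|E\|_{\infty\to2}>\Lambda_0$, then there are $\sigma\in[-1,1]^n$, $\nu\in[-2,2]$, and disjoint pairs for which (12) and (13) hold.

*Proof*: Put $\Gamma=10^4$ and $\delta=10^{-3}/(34\Gamma)$. Since $E\neq0$, we have $n\ge2$.

(*a*) *Pairing.* The real or imaginary part of a maximizing vector gives $\sigma\in[-1,1]^n$ with $\|E\sigma\|_2\ge\Lambda/2$. Let $v=F\sigma$, and let $\nu$ be a median of its entries. Match the $\lfloor n/2\rfloor$ nodes with the largest entries to the $\lfloor n/2\rfloor$ nodes with the smallest. Because $E\sigma$ is $v$ minus its mean, every such matching has gaps $\gamma_l\in[0,4]$ with

$$\sum_l\gamma_l^2\ge\|v-\nu\mathbf 1\|_2^2\ge\|E\sigma\|_2^2\ge\Lambda^2/4.$$

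The absolute values of the entries of $E$ sum to at most $4n$. For a uniformly random matching, the expected sum of $|E_{jk}|+|E_{kj}|$ over matched pairs is at most $4n/\lfloor n/2\rfloor\le12$. Fix a matching for which this sum is at most 12. The diagonal of $E$ contributes $\|f\|_1\le2$.

On the matched nodes, write $E=E^0+E^1$, where $E^0$ consists of the $2\times2$ diagonal blocks of the pairs. The entries of $E^0$ have total absolute value at most 14.

(*b*) *Paving.* Since $\|E^1\|_{\infty\to2}\le\Lambda+14$, for large $\Lambda$ we can factor $E^1=H\operatorname{diag}(\xi)^{1/2}$ with $\|H\|_2\le2\Lambda$. Separating the upper and lower members of the pairs splits $H$ into four matrices indexed by the pairs. Each has zero diagonal.

Write each of the four as $H'+iH''$ with $H'$ and $H''$ Hermitian. Pave the resulting eight matrices with parameter $\delta/16$, and take the common refinement. This divides the pairs into at most $\kappa=\kappa(\delta/16)^8$ classes. On the nodes of each class, the principal submatrix of $H$ has norm at most $\delta\Lambda$.

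(*c*) *Choice of a group.* Cut each class greedily into groups of pairs with $\Gamma^2\le\sum\gamma_l^2\le2\Gamma^2$, leaving a remainder whose sum is below $\Gamma^2$. If $\Lambda^2\ge8\kappa\Gamma^2$, the number $J$ of groups satisfies

$$J\ge\frac{\Lambda^2/4-\kappa\Gamma^2}{2\Gamma^2}\ge\frac{\Lambda^2}{16\Gamma^2}.$$

The groups are disjoint, so the node set $S$ of one of them satisfies

$$\sum_{k\in S}\xi_k+\|f_S\|_1+\sum_{j,k\in S}|E^0_{jk}|\le\frac{1+2+14}{J}=\frac{17}{J}.$$

For this group,

$$\|E_{SS}\|_{\infty\to2}+2\|f_S\|_1\le\delta\Lambda\sqrt{17/J}+\frac{34}{J}\le17\delta\Gamma+\frac{34}{J}.$$

The right side is at most $10^{-3}$ once $\Lambda$ exceeds an absolute constant. Discarding the pairs with $\gamma_l=0$ preserves this bound and gives (12) and (13). **Q.E.D.**
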